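\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Identification of a diffusion environment]{Identification of a diffusion environment from the decay rate of an $\mathbf{M/M/1}$ queue with saturating server rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $M/M/1$ queue is served at rate $c(X(t))$, where $(X(t))$ is a stationary one-dimensional diffusion with smooth coefficients, reflected at the finite ends of its state space and of Ornstein--Uhlenbeck type near the infinite ones. The function $c$ is smooth with positive derivative on a compact interior interval, and constant on each side of it. According to the reduced service rate approximation, the queue feels only the mean server rate. We prove that it feels the whole environment: within this class, the exponential decay rate of the stationary queue length, known at infinitely many arrival rates, determines both the diffusion and the function $c$, up to a change of space variable. So does the perturbation series of the decay rate at one arrival rate, and so does the large deviation rate function of the time average of $c(X(t))$. The main step is to show that all the eigenvalues of the associated Feynman--Kac operator are analytic continuations of the principal one. Examples show that uniqueness can fail outside this class.
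\end{abstract}

\maketitle

\section{Introduction}

The system studied in this paper is an $M/M/1$ queue with arrival rate $\lambda$ and server rate $c(X(t))$ at time $t$. The environment $(X(t))$ is a stationary diffusion on a closed interval $I$, bounded or not, and is not influenced by the queue. It is reflected at the finite ends of $I$ and otherwise satisfies
\begin{equation}\label{sde}
dX(t)=\beta(X(t))\,dt+\sqrt2\,dB(t),
\end{equation}
with $(B(t))$ a standard Brownian motion. We call $(I,\beta,c)$ a \emph{saturated environment} when the two following conditions hold.
\begin{itemize}
\item[(H1)] The drift $\beta$ is $C^\infty$ on $I$. Near each infinite end of $I$ it has the form $-\alpha(x-m)$, where $\alpha>0$ and $m$ may depend on the end.
\item[(H2)] The function $c$ is continuous and nonnegative. There is an interval $[0,\ell]$, $\ell>0$, in the interior of $I$, such that $c=c_0$ to the left of $0$, $c=c_1$ to the right of $\ell$, and the restriction of $c$ to $[0,\ell]$ is $C^\infty$ with $c'>0$.
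\end{itemize}
The coefficient $\sqrt2$, the direction of monotonicity and the position of the origin only fix the space variable: a smooth nonvanishing diffusion coefficient can be made constant by changing this variable.

When $0<\lambda<\bar c\stackrel{\text{def.}}{=}\E(c(X(0)))$, the number of customers has a stationary version $L$, and its \emph{decay rate} is
\[
\eta(\lambda)=\lim_{n\to\infty}\P(L\ge n)^{1/n}.
\]

Such queues describe elastic flows sharing the capacity left over by unresponsive traffic; see Delcoigne et al.~\cite{DPR}. Fricker, Guillemin and Robert~\cite{FGR} studied the case of an Ornstein--Uhlenbeck process, with a server rate $\mu(1-\eps x)$ truncated above and below. After an affine change of variable, their model is a saturated environment. They proved the Reduced Service Rate (RSR) property: to first order in $\eps$, the queue behaves as if the server rate were equal to its mean. This raises the question of how much of the environment the queue really depends on. Read in the other direction, it is a question about measurement: what does the congestion of the elastic flows reveal about the traffic that they cannot observe?

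One would expect the decay rate to reveal little. It is governed by a single concave function, which is the basis of the theory of effective bandwidths, and this function is known to miss important features of the traffic~\cite{CLW}. For an untruncated Ornstein--Uhlenbeck rate, it does not even give the relaxation time. A saturated environment, moreover, involves two arbitrary functions.

We prove that nothing is lost in this class. \emph{Two saturated environments with the same decay rate at infinitely many arrival rates are equal} (Theorem~\ref{main}). The decay rate thus determines the state space, the function $c$ and the drift, even in the regions where $c$ is constant. It therefore determines every other stationary characteristic of the queue, at every load. The same conclusion holds if one load is fixed and the decay rate is expanded in the amplitude $\eps$ of the modulation. The first order term is the RSR approximation, and the whole series characterizes the environment. These are uniqueness statements; no stability estimate is claimed.

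The decay rate gives the lowest eigenvalue $E_0(\theta)$ of a Sturm--Liouville operator $H_0+\theta c$. The technical problem is that inverse spectral theory needs the whole spectrum. We show that, for a saturated environment, every eigenvalue $E_j(\theta)$ is an analytic continuation of $E_0(\theta)$ (Theorem~\ref{continuation}). For large $\theta>0$, the $j$th eigenfunction is confined to the region where $c=c_0$. Its eigenvalue can be followed along a long complex path ending on the negative axis. There the eigenfunction has acquired a number of additional zeros, and any large number can be obtained by choosing the end point.

Most work on queues in a random environment concerns the direct problem: expansions~\cite{AFGR,FGR}, explicit invariant measures~\cite{PSBS}, or the effect of the speed of modulation~\cite{Shmalo}. For decay rates and effective bandwidths, see Glynn and Whitt~\cite{GW} and Kelly~\cite{Kelly}. Inverse problems for queues were put forward by Baccelli, Kauffmann and Veitch~\cite{BKV}; see also the survey~\cite{ANT}. The closest results that we know of come from spectral theory. Hall~\cite{Hall} studies the recovery of one unknown potential $f$ from the ground state energy of $-\Delta+\theta f$. Bruderer et al.~\cite{Bruderer} reconstruct the characteristic polynomial of a finite Markov system from its asymptotic cumulants. The idea that all eigenvalues are branches of one analytic function is familiar from Bender and Wu~\cite{BW}. It has been proved for particular equations, notably Mathieu's equation~\cite{MSW} and the quartic oscillator~\cite{EG}, within each symmetry class. Here the coefficients are arbitrary on a compact set and need not be analytic. To our knowledge, both theorems are new.

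The plan is as follows. Section~\ref{problem} reduces the question to a spectral problem. Section~\ref{asymptotics} describes the solutions of the differential equation for large $\theta$. The continuation theorem is proved in Section~\ref{seccont} and the identification theorem in Section~\ref{identification}. Section~\ref{conclusion} discusses the assumptions.

\section{Fundamental spectral problem}\label{problem}

\subsection{Notation and differential equation}

Let $\psi^2$, with $\psi>0$, be the stationary density of $(X(t))$, so that $\beta=2\psi'/\psi$. Set $q=\psi''/\psi=\beta^2/4+\beta'/2$. In $L^2(I)$ we consider the operator
\[
H_\theta=-\frac{d^2}{dx^2}+q+\theta c,
\]
with the condition $y'=\beta y/2$ at the finite ends of $I$. Multiplication by $\psi$ conjugates the generator of $(X(t))$ to $-H_0$.

We use freely the basic facts of Sturm--Liouville theory and analytic perturbation theory~\cite{BV,Kato,Teschl}. For real $\theta$, the spectrum of $H_\theta$ consists of simple eigenvalues $E_0(\theta)<E_1(\theta)<\cdots$. Each of them is real analytic on $\R$, and the eigenfunction of $E_j(\theta)$ has exactly $j$ zeros. Moreover $E_0(0)=0$ and $E_0'(0)=\bar c$. If $y_\theta>0$ is the normalized principal eigenfunction, the Feynman--Kac formula and the spectral theorem give
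\begin{equation}\label{FK}
(\psi,y_\theta)^2e^{-tE_0(\theta)}\le\E\Bigl(e^{-\theta\int_0^tc(X(u))\,du}\Bigr)=(\psi,e^{-tH_\theta}\psi)\le e^{-tE_0(\theta)} .
\end{equation}

Throughout the paper we write
\[
g=c-c_0,\qquad G=c_1-c_0,\qquad z=E-\theta c_0,
\]
and $c'(0)$ is the right derivative. The eigenvalue equation reads
\begin{equation}\label{ode}
y''=(q+\theta c-E)\,y=(q-z+\theta g)\,y .
\end{equation}
For $(\theta,E)\in\C^2$, let $y_-$ and $y_+$ be the solutions of~\eqref{ode} which satisfy the boundary condition at the left and at the right end. At a finite end they are normalized by the value $1$. Near an infinite end we take
\[
y_-(x)=D_{z/\alpha}\bigl(-\sqrt\alpha(x-m)\bigr),\qquad y_+(x)=D_{(z-\theta G)/\alpha}\bigl(\sqrt\alpha(x-m)\bigr),
\]
where $D_\nu$ is the parabolic cylinder function~\cite{Olver}. Recall that
\begin{equation}\label{weber}
D_\nu(0)=\frac{2^{\nu/2}\sqrt\pi}{\Gamma((1-\nu)/2)},\qquad D_\nu'(0)=-\frac{2^{(\nu+1)/2}\sqrt\pi}{\Gamma(-\nu/2)} .
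\end{equation}

The Wronskian $\Delta(\theta,E)=y_-'y_+-y_-y_+'$ is entire on $\C^2$. By~\eqref{weber}, Stirling's formula and Gronwall's lemma on bounded intervals,
\begin{equation}\label{growth}
|\Delta(\theta,E)|\le\exp(CR\log R),\qquad R=2+|\theta|+|E| .
\end{equation}
The zeros of $\Delta(\theta,\cdot)$ are the eigenvalues of $H_\theta$, and they are simple when $\theta$ is real. They satisfy $\re E\ge-|\theta|c_1$, so there is no $\theta\in\C$ for which $\Delta(\theta,\cdot)$ vanishes identically.

To the left of $0$, the function $y_-$ depends on $(\theta,E)$ only through $z$. Set
\[
A(z)=y_-(0),\qquad A_1(z)=y_-'(0),\qquad M(\theta,z)=-\frac{y_+'(0)}{y_+(0)}\in\C\cup\{\infty\}.
\]
Whenever $M\ne0$ we have $y_+'(0)\neq0$ and
\begin{equation}\label{factor}
\Delta=-y_+'(0)\left(A(z)+\frac{A_1(z)}{M(\theta,z)}\right).
\end{equation}
The zeros $z_0<z_1<\cdots$ of $A$ are simple. They are the eigenvalues of $-d^2/dx^2+q$ on $I_-=I\cap(-\infty,0]$, with a Dirichlet condition at $0$. The spectral measure of this problem gives to $z_j$ the mass
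\begin{equation}\label{weights}
w_j=\frac{A_1(z_j)^2}{\int_{I_-}y_-^2\,dx}=\frac{A_1(z_j)}{A'(z_j)} .
\end{equation}

\subsection{The decay rate}

The next statement is of a standard type~\cite{GW}. Its proof applies to any bounded rate function $c\ge0$.

\begin{proposition}\label{decay}
For $0<\lambda<\bar c$, the limit $\eta(\lambda)$ exists and is the unique solution in $(0,1)$ of
\begin{equation}\label{eqeta}
E_0(1-\eta)=\lambda\,\frac{1-\eta}{\eta}.
\end{equation}
\end{proposition}

\begin{proof}
By Loynes' formula and the reversibility of $(X(t))$, the variable $L$ is distributed as $\sup_{t\ge0}S(t)$, where
\[
S(t)=N_1(\lambda t)-N_2\Bigl(\int_0^tc(X(u))\,du\Bigr)
\]
and $N_1,N_2$ are unit Poisson processes, independent of each other and of $(X(t))$. By~\eqref{FK}, the quantity $t^{-1}\log\E(e^{\zeta S(t)})$ is bounded above by, and converges to,
\[
\Lambda(\zeta)=\lambda(e^\zeta-1)-E_0(1-e^{-\zeta}).
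\]
This function is smooth and convex, with $\Lambda(0)=0$, $\Lambda'(0)<0$ and $\Lambda(+\infty)=+\infty$. It thus has a unique positive zero $\zeta^*$.

For $0<\zeta<\zeta^*$, bound $S(t)$ on $[i,i+1]$ by $S(i)$ plus the number of arrivals in this interval. This gives
\[
\P(L\ge n)\le e^{-\zeta n}e^{\lambda(e^\zeta-1)}\sum_{i\ge0}e^{i\Lambda(\zeta)},
\]
and the series converges. Conversely, let $0<v<\Lambda'(\zeta^*)$. The G\"artner--Ellis lower bound, which uses $\Lambda$ only near $\zeta^*$, gives
\[
\liminf_{t\to\infty} t^{-1}\log\P(S(t)>vt)\ge-\zeta^*\Lambda'(\zeta^*).
\]
Take $t=n/v$ and let $v\uparrow\Lambda'(\zeta^*)$. We obtain $\eta=e^{-\zeta^*}$, which is~\eqref{eqeta}.
\end{proof}

Replacing $E_0(\theta)$ by its tangent $\bar c\,\theta$ in~\eqref{eqeta} gives the RSR value $\eta=\lambda/\bar c$.

\section{Some results on the solutions for large values of the parameter}\label{asymptotics}

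In this section $\arg\theta\in[0,\pi]$, and $z$ stays in an arbitrary fixed bounded subset of $\C$. With this choice of argument, set
\[
k=\theta^{1/2},\qquad p=k\sqrt G,\qquad\kappa=(c'(0)\theta)^{1/3},\qquad\xi(x)=\int_0^x\sqrt{g(u)}\,du .
\]
Let $x_1$ be the right end of $I$ if it is finite. Otherwise let $x_1>\ell$ be a point beyond which $\beta$ is affine. We define the reflection coefficients
\[
r(\theta,z)=\frac{p\,y_+(x_1)+y_+'(x_1)}{p\,y_+(x_1)-y_+'(x_1)},\qquad s(\theta,z)=e^{-2k\xi(x_1)}\,r(\theta,z).
\]
The first lemma says that $M$ depends asymptotically on the right part of the environment only through $s$. It is proved in Appendix~\ref{appendix} by the classical Liouville--Green and Airy approximations. We write $K=-\Ai'(0)/\Ai(0)>0$.

\begin{lemma}\label{airy}
Consider a sequence of points $(\theta,z)$ along which $|\theta|\to\infty$, $r$ is bounded and $s\to s_\infty$. Then, in $\C\cup\{\infty\}$,
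\[
\frac{M(\theta,z)}{\kappa}\longrightarrow K\,\frac{1+e^{-5i\pi/6}s_\infty}{1+e^{-i\pi/6}s_\infty}.
\]
\end{lemma}

The second lemma describes the reflection coefficients.

\begin{lemma}\label{reflection}
\textup{(i)} If $\re k\ge1$ and $|\theta|$ is large enough, then $|r|\le2$.

\textup{(ii)} There are real constants $\gamma\ge0$ and $\xi_*$, with $\xi_*>0$ if $\gamma=0$, such that the following holds for every $T>0$. As $\tau\to+\infty$, uniformly in $z$ and in $\theta=-\tau+it$ with $0\le t\le T\sqrt\tau$, the coefficient $r$ is bounded and
\begin{equation}\label{eqs}
s(\theta,z)=\exp\bigl(-2k\xi_*-i\gamma(z-\theta G)\bigr)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
If the right end is finite, then $r=(2p+\beta(x_1))/(2p-\beta(x_1))\to1$. Both assertions follow, with $\gamma=0$ and $\xi_*=\xi(x_1)$. Assume from now on that this end is infinite.

On $[x_1,\infty)$ we have $y_+''=(q-z+p^2)y_+$. Multiplying by $\bar y_+/p$ and integrating, we get
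\[
-\re\frac{y_+'(x_1)\bar y_+(x_1)}{p}=\int_{x_1}^\infty\left(|y_+'|^2\re\frac1p+|y_+|^2\re\Bigl(p+\frac{q-z}{p}\Bigr)\right)dx .
\]
The function $q$ is real and bounded below, so the integrand is nonnegative under the assumptions of (i). Hence $|r|\le1$.

In the region of (ii),
\begin{equation}\label{expandk}
k=i\sqrt\tau+\frac{t}{2\sqrt\tau}+o(1),
\end{equation}
so that $\re p$ is bounded. Let $\nu=(z-\theta G)/\alpha$. Then $\re\nu\to+\infty$, $\im\nu$ is bounded above, and $\sqrt{\alpha\nu}/p\to-i$. Define $D(x)=D_\nu(\sqrt\alpha(x-m))$ on the whole line. By~\eqref{weber}, the reflection formula for $\Gamma$ and Stirling's formula, the vector $(D(m),D'(m))$ is proportional to
\[
\bigl(\cos(\pi\nu/2),\ (1+o(1))\sqrt{\alpha\nu}\,\sin(\pi\nu/2)\bigr).
\]
The functions $F_\pm=D\pm D'/p$ therefore satisfy $F_+(m)/F_-(m)=e^{-i\pi\nu}+o(1)$.

Between $m$ and $x_1$ we have $F_\pm'=\pm pF_\pm+O(|p|^{-1})(F_++F_-)$. Since $\re p$ is bounded, Gronwall's lemma gives
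\[
r=\frac{F_+(x_1)}{F_-(x_1)}=e^{2p(x_1-m)}e^{-i\pi\nu}+o(1).
\]
This proves (ii) with $\gamma=\pi/\alpha$ and $\xi_*=\xi(x_1)-\sqrt G(x_1-m)$.
\end{proof}

We first apply these lemmas on the positive axis.

\begin{proposition}\label{large}
For every $j\ge0$, as $\theta\to+\infty$,
\[
E_j(\theta)=\theta c_0+z_j-\frac{w_j+o(1)}{K\,(c'(0)\theta)^{1/3}} .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{reflection}(i), $r$ is bounded and $s\to0$. Lemma~\ref{airy} then gives $M/\kappa\to K$, locally uniformly in $z$. By~\eqref{factor} and Hurwitz's theorem, the zeros of $\Delta$ in the variable $z$ converge on bounded sets to those of $A$, with multiplicities. These zeros are the numbers $E_j(\theta)-\theta c_0$, which are nonnegative. Hence the $j$th of them tends to $z_j$. The correction follows from the relation $A(z)=-A_1(z)/M$ and from~\eqref{weights}.
\end{proof}

\section{Analytic continuation of the eigenvalues}\label{seccont}

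\begin{theorem}\label{continuation}
For a saturated environment, every eigenvalue $E_j(\theta)$ is obtained from $E_0(\theta)$ by analytic continuation along a path of the complex $\theta$-plane.
\end{theorem}

Each $E_j$ is analytic near the whole real axis. It is therefore enough to show that, for every $j$, the function $E_j$ can be continued into $E_N$ for all sufficiently large $N$. One then passes from $E_0$ to $E_N$, and from $E_N$ back to $E_j$. We fix $j$ and proceed in three steps:
\begin{enumerate}
\item we find points of the negative axis at which $\theta c_0+z_j$ is exactly an eigenvalue, and we compute its index;
\item we join these points to the positive axis by paths on which $M$ is large;
\item we follow the eigenvalue along these paths.
\end{enumerate}

\begin{lemma}\label{crossing}
There are numbers $\tau_n\to+\infty$, defined for all large $n$, such that
\[
M(-\tau_n,z_j)=\infty\quad\text{and}\quad E_{j+n+1}(-\tau_n)=-\tau_nc_0+z_j .
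\]
\end{lemma}

\begin{proof}
Let $e_0(\theta)<e_1(\theta)<\cdots$ be the eigenvalues of $-d^2/dx^2+q+\theta g$ on $I\cap[0,\infty)$, with a Dirichlet condition at $0$. By the min-max principle, $e_n$ is $G$-Lipschitz and tends to $-\infty$ as $\theta\to-\infty$. Also $e_n(0)\to+\infty$ as $n\to\infty$. For large $n$ there is thus a number $\tau_n\ge(e_n(0)-z_j)/G$ such that $e_n(-\tau_n)=z_j$.

At $(\theta,z)=(-\tau_n,z_j)$, both $y_-$ and $y_+$ vanish at $0$. They are therefore proportional, and they give an eigenfunction of $H_\theta$. By the oscillation theorem on each side, it has $j$ negative zeros and $n$ positive zeros. Together with the origin, this makes $j+n+1$ zeros.
\end{proof}

Let $\mathcal C_n$ be the path made of the segment from $-\tau_n$ to $-\tau_n+i\tau_n$, followed by the arc of the circle $|\theta|=\sqrt2\tau_n$ which leads clockwise to $\sqrt2\tau_n$. Let $U$ be a closed disk centered at $z_j$, so small that it contains no other zero of $A$ and that $|e^{-i\gamma(z-z_j)}-1|\le1/4$ on $U$.

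\begin{lemma}\label{path}
As $n\to\infty$, $1/M(\theta,z)\to0$ uniformly on $\mathcal C_n\times U$.
\end{lemma}

\begin{proof}
The fraction in Lemma~\ref{airy} has its pole at $s_0=-e^{i\pi/6}$ and its zero at $-e^{5i\pi/6}$. The angle between these two points is $2\pi/3$, so the zero is at distance $1$ from the segment $[0,s_0]$. We claim that, for large $n$, on $\mathcal C_n\times U$, the coefficient $r$ is uniformly bounded and $s$ is within $1/2$ of this segment. Lemma~\ref{airy}, applied along subsequences, then shows that $|M/\kappa|$ is bounded away from $0$, which proves the lemma.

Choose $T\ge3$ such that $2e^{-2T\xi(x_1)/3}\le1/2$. Consider first the points $\theta=-\tau_n+it$ with $0\le t\le T\sqrt{\tau_n}$. There $r$ is bounded, by Lemma~\ref{reflection}(ii). Since $M(-\tau_n,z_j)=\infty$, Lemma~\ref{airy} forces $s(-\tau_n,z_j)\to s_0$. Relations~\eqref{eqs} and~\eqref{expandk} then give
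\[
s(\theta,z)=s_0\,\exp\left(-t\Bigl(\frac{\xi_*}{\sqrt{\tau_n}}+\gamma G\Bigr)\right)e^{-i\gamma(z-z_j)}+o(1).
\]
For large $n$ the first exponential lies in $(0,1]$, and the claim holds at these points.

On the rest of the segment, $\re k=t/(2\im k)\ge t/(2|k|)\ge T/3$. On the arc, $\re k\ge|k|\cos(3\pi/8)\ge T/3$ for large $n$. In both cases Lemma~\ref{reflection}(i) gives $|r|\le2$, and so $|s|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{continuation}]
Let $n$ be large. By Lemma~\ref{path}, Relation~\eqref{factor} and Rouch\'e's theorem, for each $\theta\in\mathcal C_n$ the function $z\mapsto\Delta(\theta,\theta c_0+z)$ has exactly one zero $z(\theta)$ in $U$. This zero is simple and interior. By the implicit function theorem, the function $\theta c_0+z(\theta)$ is continued analytically along $\mathcal C_n$.

Near the initial point it coincides with $E_{j+n+1}(\theta)$, by Lemma~\ref{crossing}. Near the final point it coincides with $E_j(\theta)$, because $E_j(\theta)-\theta c_0\in U$ by Proposition~\ref{large}. Thus $E_j$ can be continued into $E_{j+n+1}$ for every large $n$.
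\end{proof}

\section{Identification of the environment}\label{identification}

Before stating the result we introduce its perturbative form. Fix $0<\lambda<\mu$, put $\rho=\lambda/\mu$, and let $\eta_\eps$ be the decay rate of the queue with server rate $\mu(1-\eps c(X(t)))$. For small $|\eps|$, Proposition~\ref{decay} gives
\begin{equation}\label{eqeps}
E_0\bigl(-\mu\eps(1-\eta_\eps)\bigr)=(1-\eta_\eps)\Bigl(\frac{\lambda}{\eta_\eps}-\mu\Bigr).
\end{equation}
At $\eps=0$ the root $\rho$ is simple. Hence $\eta_\eps$ is analytic near $0$, and $\eta_\eps=\rho+\rho\bar c\,\eps+O(\eps^2)$, in agreement with the RSR approximation.

\begin{theorem}\label{main}
For two saturated environments $(I,\beta,c)$ and $(\tilde I,\tilde\beta,\tilde c)$, the following properties are equivalent.
\begin{itemize}
\item[(a)] The decay rates $\eta(\lambda)$ and $\tilde\eta(\lambda)$ coincide for infinitely many $\lambda>0$ smaller than both mean server rates.
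\item[(b)] For one pair $0<\lambda<\mu$, the functions $\eta_\eps$ and $\tilde\eta_\eps$ have the same Taylor series at $\eps=0$.
\item[(c)] The time averages of $c(X(t))$ and $\tilde c(\tilde X(t))$ have the same large deviation rate function.
\item[(d)] $I=\tilde I$, $\beta=\tilde\beta$ and $c=\tilde c$.
\end{itemize}
\end{theorem}

Each of (a), (b) and (c) will be seen to imply
\begin{equation}\label{same}
E_0(\theta)=\tilde E_0(\theta),\qquad\theta\in\R .
\end{equation}
In the next three subsections we assume~\eqref{same} and identify in turn:
\begin{enumerate}
\item the whole spectrum, and the function $\Delta$ up to an elementary factor;
\item the functions $c$ and $q$ on $[0,\ell]$;
\item the two regions where the server rate is constant.
\end{enumerate}
By the variational principle, $E_0(\theta)/\theta$ tends to $c_0$ at $+\infty$ and to $c_1$ at $-\infty$. These two constants are therefore common to both environments.

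\subsection{The whole spectrum}

\begin{proposition}\label{spectrum}
We have $E_j=\tilde E_j$ for all $j$. Moreover $\Delta=e^F\tilde\Delta$, where $F$ is an affine function of $(\theta,E)$.
\end{proposition}

\begin{proof}
Since $\tilde\Delta$ is entire, the identity $\tilde\Delta(\theta,E_0(\theta))=0$ is preserved by analytic continuation. By Theorem~\ref{continuation}, $\tilde\Delta(\theta,E_j(\theta))=0$ for all $j$ and all real $\theta$. Exchanging the two environments, we see that the two spectra coincide.

For real $\theta$, the functions $\Delta(\theta,\cdot)$ and $\tilde\Delta(\theta,\cdot)$ thus have the same simple zeros. By~\eqref{growth} their order is at most $1$, and Hadamard's theorem gives
\[
\partial_E\bigl(\partial_E\Delta/\Delta-\partial_E\tilde\Delta/\tilde\Delta\bigr)=0 .
\]
After clearing denominators, this identity extends to all $\theta\in\C$. Hence, for every $\theta$, the quotient $\Delta/\tilde\Delta$ is entire and zero-free in $E$. Cauchy's formula in $E$, on circles avoiding the zeros of $\tilde\Delta$, shows that it is jointly holomorphic. It is therefore of the form $e^F$, with $F$ entire on $\C^2$.

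Take a point at which $\tilde\Delta\ne0$. On every complex line through this point, $e^F$ is an entire quotient of functions of order at most $1$. It thus has order at most $1$, and $F$ is affine on the line. The Taylor series of $F$ at this point has therefore no term of degree greater than $1$.
\end{proof}

\subsection{The region where the server rate varies}

As in semiclassical inverse problems~\cite{CdV}, we read the coefficients on successive terms of an asymptotic expansion. We use the classical estimate of the Weyl function~\cite{Atkinson,Simon}, which in our notation is
\begin{equation}\label{weyl}
\frac{y_-'(0)}{y_-(0)}=\sqrt{u_0}+o(1),\qquad m_+\stackrel{\text{def.}}{=}-\frac{y_+'(\ell)}{y_+(\ell)}=\sqrt{u_1}+o(1),
\end{equation}
when $u_0=\theta c_0-E$ and $u_1=\theta c_1-E$ tend to $+\infty$.

\begin{proposition}\label{window}
We have $\ell=\tilde\ell$, and $c=\tilde c$, $q=\tilde q$ on $[0,\ell]$.
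\end{proposition}

\begin{proof}
The variables $(u_0,u_1)$ are linear coordinates on the $(\theta,E)$-plane. Put $(u_0,u_1)=t(v_0,v_1)$, with $v_0,v_1>0$ fixed and $t\to+\infty$. With $\chi=g/G$, we have
\[
\theta c-E=tQ,\qquad Q=(1-\chi)v_0+\chi v_1 .
\]
The function $h=y_-'/y_-$ satisfies $h'=q+tQ-h^2$. For a large constant $C$ and all large $t$, the functions $\sqrt{tQ}+C$ and $\sqrt{tQ}-C$ are a supersolution and a subsolution of this equation on $[0,\ell]$. By~\eqref{weyl}, $y_-$ therefore does not vanish on $[0,\ell]$, and
\begin{equation}\label{riccati}
h=\sqrt{tQ}+O(1)
\end{equation}
uniformly on this interval.

Evaluating the Wronskian at $\ell$, we obtain
\[
\log|\Delta|=\log|y_-(0)|+\log|y_+(\ell)|+J,\qquad J=\int_0^\ell h\,dx+\log\bigl(h(\ell)+m_+\bigr).
\]
Here $y_-(0)$ depends only on $u_0$, and $y_+(\ell)$ only on $u_1$. By Proposition~\ref{spectrum}, $J-\tilde J$ is thus the sum of a function of $u_0$ and a function of $u_1$. In other words, its mixed differences over rectangles vanish. This property passes to pointwise limits of multiples of $J-\tilde J$.

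By~\eqref{riccati},
\[
t^{-1/2}(J-\tilde J)\longrightarrow\int_0^\ell Q^{1/2}\,dx-\int_0^{\tilde\ell}\tilde Q^{1/2}\,dx .
\]
The mixed derivative in $(v_0,v_1)$ of the right hand side is therefore zero. At the point $(1,1+v)$, $|v|<1$, this reads
\[
\int_0^\ell\frac{\chi(1-\chi)}{(1+v\chi)^{3/2}}\,dx=\int_0^{\tilde\ell}\frac{\tilde\chi(1-\tilde\chi)}{(1+v\tilde\chi)^{3/2}}\,dx .
\]
Expand in powers of $v$, and recall that a finite signed measure on $[0,1]$ is determined by its moments. It follows that the images of Lebesgue measure under $\chi$ and $\tilde\chi$ coincide on $(0,1)$. Their distribution functions are the inverses of $\chi|_{[0,\ell]}$ and $\tilde\chi|_{[0,\tilde\ell]}$. Hence $\ell=\tilde\ell$ and $c=\tilde c$ on $[0,\ell]$.

The difference $f=h-\tilde h$ now satisfies
\[
f'=q-\tilde q-(h+\tilde h)f,\qquad f(0)=o(1).
\]
Since $h+\tilde h\to+\infty$ uniformly, we have $f=o(1)$ uniformly. By~\eqref{riccati}, $2\sqrt{tQ}\,f=q-\tilde q-f'+o(1)$. Divide by $2\sqrt Q$ and integrate, treating the term in $f'$ by parts. This gives
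\[
\sqrt t\int_0^\ell f\,dx\longrightarrow\frac12\int_0^\ell(q-\tilde q)\,Q^{-1/2}\,dx .
\]
The logarithmic terms of $J$ and $\tilde J$ differ by $o(t^{-1/2})$, because $f(\ell)+m_+-\tilde m_+=o(1)$. So $\sqrt t(J-\tilde J)$ has the same limit. Taking the mixed derivative as before,
\[
\int_0^\ell(q-\tilde q)\frac{\chi(1-\chi)}{(1+v\chi)^{5/2}}\,dx=0,\qquad|v|<1 .
\]
As $\chi$ is strictly increasing, the moment argument gives $q=\tilde q$ on $[0,\ell]$.
\end{proof}

\subsection{The regions where the server rate is constant}

We need the Borg--Marchenko theorem in the following form~\cite{Marchenko,Simon}. Consider $-d^2/dx^2+q$, with $q$ real, continuous and bounded below, either on $[0,\infty)$ or on a bounded interval $[0,b]$ with a Robin condition at $b$. Then the spectral measure for the Dirichlet condition at $0$ determines the interval, the function $q$ and the Robin condition.

\begin{proposition}\label{outer}
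We have $I=\tilde I$ and $H_0=\tilde H_0$.
\end{proposition}

\begin{proof}
We know that $E_j=\tilde E_j$ for all $j$ and that $c'(0)=\tilde c'(0)$. Proposition~\ref{large} then gives $z_j=\tilde z_j$ and $w_j=\tilde w_j$. By the Borg--Marchenko theorem, the two operators have the same interval, potential and boundary condition to the left of $0$.

Now change $x$ into $\ell-x$ and $c$ into $c_0+c_1-c$. This yields two saturated environments, whose eigenvalues are both equal to $\theta(c_0+c_1)+E_j(-\theta)$. The same argument identifies the part to the right of $\ell$. Proposition~\ref{window} covers $[0,\ell]$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Clearly (d) implies the other three properties.

Assume (a). By~\eqref{eqeta}, distinct values of $\lambda$ give distinct values of $\eta$, and $E_0=\tilde E_0$ at the corresponding points $1-\eta$. These points accumulate in $[0,1]$, and~\eqref{same} follows by analyticity. Under (b), Relation~\eqref{eqeps} shows that $E_0=\tilde E_0$ near $0$, and~\eqref{same} follows again. Finally, by~\eqref{FK} and the G\"artner--Ellis theorem, the rate function in (c) is the Legendre transform of the finite convex function $\theta\mapsto-E_0(-\theta)$. So (c) also implies~\eqref{same}.

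By Proposition~\ref{outer}, Relation~\eqref{same} gives $I=\tilde I$ and $H_0=\tilde H_0$. The principal eigenfunctions $\psi$ and $\tilde\psi$ are then equal, and so are the drifts $\beta=2\psi'/\psi$ and $\tilde\beta$. Proposition~\ref{window} gives $c=\tilde c$. \qed

\section{Concluding remarks}\label{conclusion}

In the model of~\cite{FGR}, the Ornstein--Uhlenbeck process has mean $m$, drift coefficient $\alpha$ and diffusion coefficient $\sigma$. By Theorem~\ref{main}, the decay rate as a function of $\lambda$ determines $\alpha$, $\mu\eps\sigma$, $\mu(1-\eps m)$ and the two extreme server rates. It also distinguishes this model from every other saturated environment. If the truncation is removed, the eigenvalues become
\[
E_j(\theta)=j\alpha+\mu(1-\eps m)\theta-\frac{(\mu\eps\sigma)^2}{2\alpha^2}\,\theta^2 .
\]
These are parallel parabolas, and $E_0$ depends on $\sigma$ and $\alpha$ only through their ratio. The truncation, whose effect on the queue is estimated in~\cite{FGR} to be exponentially small in $\eps^{-2}$, is thus what connects the eigenvalues. This also suggests that the inverse problem is severely ill-conditioned.

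Three examples mark the limits of Theorem~\ref{main}.

\emph{Finitely many arrival rates are not enough.} Fix $N$ arrival rates smaller than $\bar c$, and linearly independent smooth functions $\beta_0,\dots,\beta_N$ with compact support in the interior of $I$. The $N$ decay rates for the drift $\beta+\sum_ia_i\beta_i$ depend continuously on $(a_0,\dots,a_N)$ on a small sphere centered at the origin. By the Borsuk--Ulam theorem, they coincide at two antipodal points.

\emph{Conditions \textup{(H1)} and \textup{(H2)} cannot both be dropped, even for a bounded increasing rate.} Let $I=\R$, let $\beta$ be any smooth strictly decreasing function with bounded derivative and $\beta(\mp\infty)=\pm1$, and let $c=1-\beta/4$. The function $f(x)=e^{-\theta x/4}$ satisfies
\[
f''+\beta f'-\theta cf=-(\theta-\theta^2/16)f,
\]
and $f\psi$ is positive and square integrable for $|\theta|<2$. Hence $E_0(\theta)=\theta-\theta^2/16$ in this range. The proof of Proposition~\ref{decay} still applies, so all these queues have the same decay rate at every load.

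\emph{The environment has to be one-dimensional.} Let $X_1,\dots,X_N$ be independent copies of $X$. By~\eqref{FK}, the server rate $N^{-1}\sum_ic(X_i(t/N))$ gives the same function $E_0$ for every $N$, although its variance is divided by $N$.

We do not know whether Theorem~\ref{main} extends to all diffusions with discrete spectrum and a rate satisfying (H2), or whether the decay rate can be replaced by the mean number of customers.

\appendix

\section{Proof of Lemma~\ref{airy}}\label{appendix}

It suffices to prove the convergence along a subsequence of any given subsequence. We may thus assume that $\arg\theta\to\vartheta\in[0,\pi]$. If $\vartheta<\pi$, then $\re k\to\infty$ and $s_\infty=0$.

We first work away from the origin. On $(0,x_1]$ set
\[
Y=g^{1/4}y_+,\qquad Z=\frac{Y'}{k\sqrt g},\qquad P=e^{k\xi}(Y-Z),\qquad R=e^{k\xi}(Y+Z).
\]
Equation~\eqref{ode} becomes $Y'=k\sqrt g\,Z$ and $Z'=k\sqrt g\,Y+Y\omega/k$, where
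\[
\omega=(q-z)g^{-1/2}-g^{-1/4}(g^{-1/4})''
\]
is a measure with an atom at $\ell$. Since $g$ has a simple zero at $0$, the total variation of $\omega$ on $[x,x_1]$ is $O(x^{-3/2})$.

We have $R(x_1)/P(x_1)=r$. After normalizing $y_+$ so that $P(x_1)=1$, we obtain
\begin{align*}
P(x)&=1+\frac1{2k}\int_x^{x_1}(P+R)\,\omega(du),\\
R(x)&=s\,e^{2k\xi(x)}-\frac1{2k}\int_x^{x_1}e^{-2k(\xi(u)-\xi(x))}(P+R)\,\omega(du).
\end{align*}
The function $P+R$ is continuous. Since $\re k\ge0$, the kernel has modulus at most $1$, and $|se^{2k\xi(x)}|\le|r|$.

Let $x_T=T/|\kappa|$. The total variation of $\omega/k$ on $[x_T,x_1]$ is $O(T^{-3/2})$. For $T$ larger than a fixed constant, $P$ and $R$ are therefore uniformly bounded on this interval, and
\begin{equation}\label{outerest}
\frac{R(x_T)}{P(x_T)}=s\,e^{2k\xi(x_T)}+O(T^{-3/2}),
\end{equation}
with a constant which depends neither on $T$ nor on the point $(\theta,z)$ of the sequence.

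Near the origin, consider the function $t\mapsto y_+(t/|\kappa|)$, multiplied by a constant so that its initial data at $t=0$ form a unit vector. Along a subsequence it converges, with its derivative and uniformly on compact sets, to a nonzero solution $V$ of
\[
V''=e^{i\vartheta}\,t\,V .
\]
In particular $M/\kappa\to-e^{-i\vartheta/3}V'(0)/V(0)$. Passing to the limit in~\eqref{outerest} for fixed $T$, we get
\begin{equation}\label{match}
\frac{e^{i\vartheta/2}\sqrt T\,V(T)+V'(T)+V(T)/(4T)}{e^{i\vartheta/2}\sqrt T\,V(T)-V'(T)-V(T)/(4T)}=s_\infty\exp\Bigl(\frac43e^{i\vartheta/2}T^{3/2}\Bigr)+O(T^{-3/2}).
\end{equation}
We now let $T\to\infty$ and use the asymptotics of Airy functions and of their derivatives~\cite{Olver}.

Suppose that $\vartheta<\pi$. A solution which is not a multiple of $\Ai(e^{i\vartheta/3}t)$ satisfies $V'(T)/V(T)\sim e^{i\vartheta/2}\sqrt T$. The left hand side of~\eqref{match} would then be unbounded, whereas $s_\infty=0$. So $V$ is such a multiple, and $M/\kappa\to K$.

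Suppose that $\vartheta=\pi$. Write $V=a_+V_++a_-V_-$, where
\[
V_\pm(t)=e^{\pm i\pi/12}\Ai(e^{\pm i\pi/3}t)\sim\frac{t^{-1/4}}{2\sqrt\pi}\exp\Bigl(\mp\frac{2i}3t^{3/2}\Bigr).
\]
The left hand side of~\eqref{match} is equal to
\[
\frac{a_-e^{2iT^{3/2}/3}+o(1)}{a_+e^{-2iT^{3/2}/3}+o(1)},
\]
and hence $a_-=s_\infty a_+$. Finally,
\[
-e^{-i\pi/3}\frac{V'(0)}{V(0)}=Ke^{-i\pi/3}\,\frac{e^{5i\pi/12}+s_\infty e^{-5i\pi/12}}{e^{i\pi/12}+s_\infty e^{-i\pi/12}}=K\,\frac{1+e^{-5i\pi/6}s_\infty}{1+e^{-i\pi/6}s_\infty},
\]
which proves the lemma. \qed

\end{document}
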